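# The Price of Reversing a Sorting Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sorting buffer can be pictured as a truck of capacity $k$ that drives once along a line of colored packages and rearranges them into few color blocks. We ask how much its direction matters. For packages of unit size, we show that the worst-case ratio between the optimal numbers of blocks in the two directions is
$$\frac{\ln k-\ln\ln k}{x}+O(1),$$
where $x=1.2564\ldots$ solves $e^x=1+2x$. If the reversed truck has capacity $\lfloor\alpha k\rfloor$ for a fixed $\alpha>0$, the same formula holds with $e^x=1+(1+\alpha)x$. For the maximization variant, with arbitrary nonnegative profits and sizes in a fixed range $[1,s]$, the worst-case ratio tends to $\max\{s,3s/(s+1)\}$ as the common capacity grows. For transition costs given by an arbitrary metric, the worst-case ratio is exactly $2k+1$.

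## 1 Introduction

A sorting buffer stands in front of a service station that pays whenever the type of the item it serves changes. By holding back a limited number of items, the buffer brings items of one type together. Bar-Yehuda and Laserson [1] describe it as a truck that passes once along a line of colored packages, loading some and unloading them further on.

This picture suggests a question. The number of color changes in a line does not depend on the end from which we read it. Does it matter from which end the truck starts?

Both directions occur in the file-server application of [1]. A server that groups *writes* may serve a request late, and stores the data until then. This is the usual truck. A server that groups a known sequence of *reads* may serve a request early, and stores the result until it is wanted. This is a truck driving in the opposite direction. Our question therefore compares write buffering with prefetching on the same request sequence.

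### 1.1 Our Contribution

Let $\rho(k,K)$ be the worst-case ratio between the fewest color blocks attainable by a backward truck of capacity $K$ and by a forward truck of capacity $k$, on packages of unit size. Our main result determines it up to an additive constant.

**Theorem 1.** *Fix $\alpha>0$, and let $x$ be the positive root of $e^x=1+(1+\alpha)x$. As $k\to\infty$,*
$$\rho(k,\lfloor\alpha k\rfloor)=\frac{\ln k-\ln\ln k}{x}+O(1),$$
*where the constant depends only on $\alpha$.*

For equal trucks the leading coefficient is $1/x=0.7959\ldots$. No constant-factor increase in capacity compensates for the wrong direction. In fact, a fixed ratio $r$ requires $K\ge k^{1+1/r-o(1)}$ (Corollary 1).

Theorem 1 also limits what locality statistics can say about sorting buffers. A statistic that is unchanged by reversal, such as the histogram of reuse distances, cannot approximate the optimum within a factor $o(\log k)$.

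We also answer the question for two other objectives. For the color-savings problem of [1], with profits and with sizes in a fixed range $[1,s]$, the ratio tends to $\max\{s,3s/(s+1)\}$ as $k\to\infty$ (Theorem 2). For metric transition costs it is $2k+1$, whatever the capacity of the backward truck (Theorem 3).

### 1.2 Previous Work

Räcke, Sohler and Westermann [2] introduced sorting buffers. Minimizing color changes is NP-hard [3] and has a constant-factor approximation [4]. The maximization variant is due to Kohrt and Pruhs [5], and was extended to sizes and profits in [1]. We know of no earlier comparison of the two directions.

The closest results compare two capacities in the *same* direction. Englert and Westermann [6] showed that dividing the capacity by four costs a factor $O(\log k)$, and Aboud [7] showed that this is tight. Bienkowski et al. [8] proved a logarithmic lower bound for shrinking the buffer on a line metric. We use their anchors, and the example in Section 7 is their construction with more widely separated scales.

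Hutchinson, Sanders and Vitter [9] showed, for parallel disks, that prefetching a sequence is equivalent to buffered writing of its reverse. We use the same correspondence to interpret our question.

Several of our tools are standard: geometric cuts with a random offset (see [10]), Doeblin's contraction argument, and random selection followed by alteration. The periodic deletion in Section 6 extends the split into even and odd pairs in [1]. The main new tool is a way of cutting at a *varying* geometric rate with only a second-order loss.

## 2 Preliminaries

This section gives the model and two observations about solutions. Section 3 presents a schema for cutting one block into pieces. Section 4 applies it to prove the upper bound of Theorem 1, and Section 5 proves the lower bound. Sections 6 and 7 treat the other objectives.

### 2.1 The Model

The input is a line $\sigma$ of colored packages, all of size 1 except in Section 6. A *forward truck* passes the packages from left to right. It may load a package as it passes it, if its capacity permits. In any gap of the line, and at its end, it may unload any packages in any order. It starts and ends empty.

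A package is *emitted* when it is unloaded, or when it is passed without being loaded. The output lists the packages in order of emission. A *backward truck* is the mirror image: it passes the input, and builds the output, from right to left.

A *block* is a maximal run of one color in the output. Let $F_k(\sigma)$ and $B_K(\sigma)$ be the fewest blocks attainable by a forward truck of capacity $k$ and a backward truck of capacity $K$.

**Problem 1 (Price of Reversal).** Determine $\rho(k,K)=\sup_\sigma B_K(\sigma)/F_k(\sigma)$.

For example, let $\sigma=abbaa$. A forward truck of capacity 1 carries the first $a$ to the others, so $F_1(\sigma)=2$. A backward truck would have to hold two packages to obtain two blocks, so $B_1(\sigma)=3$.

In Sections 2–5 we fix $\alpha$ and $x$ as in Theorem 1 and assume that $k$ is large. Constants depend only on $\alpha$. Put $\beta=e^x$ and $\nu=\beta x-\beta+1>0$. The tangent to $e^y-1$ at $y=x$ is $\beta y-\nu$, and
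$$\beta-1-\alpha=\nu/x. \tag{1}$$
Let $\theta$ be the largest integer with $\theta(\ln\theta+3)\le k$. Then
$$k/\theta=\ln\theta+O(1),\qquad \ln\theta=\ln k-\ln\ln k+O(1). \tag{2}$$

### 2.2 Observations About the Two Trucks

Consider a forward solution of capacity $k$ with blocks $1,\dots,C$. Phase 1 begins at the start. For $b>1$, phase $b$ begins just before the first package of block $b$ is emitted. The packages passed in phase $t$ form an interval $P_t$ of the input, possibly empty.

If a package of $P_t$ belongs to block $b$, then $b\ge t$. We call it *native* if $b=t$. Otherwise it is *early*, and its *lead* is $b-t$.

**Lemma 1.** *For every $t$, at most $k$ packages of $P_1\cup\dots\cup P_t$ belong to blocks after block $t$. Consequently, each block has at most $k$ early packages, and the sum of all leads is at most $kC$.*

*Proof.* These packages are all on board at the end of phase $t$. Taking $t=b-1$ bounds the early packages of block $b$. Summing over $t$ counts each early package as many times as its lead. ∎

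For a backward truck of capacity $K$, an *anchor* is a run of $K+1$ input packages of one color.

**Lemma 2.** *In every backward solution, each anchor contains a package, called its marker, with the following properties.*

1. *All packages to the left of the anchor end up to the left of the marker.*
2. *At most $K$ packages to the right of the anchor end up to the left of the marker.*

*Proof.* The truck cannot hold the whole anchor, so it emits one of its packages by the time it has passed the anchor. Take this package as the marker. Packages to the left of the anchor are emitted later. A package to its right that is emitted later is on board when the marker is emitted. ∎

## 3 A Cutting Schema

Number the early packages of one block $1,\dots,m$ from left to right. Between packages $n$ and $n+1$, the forward truck holds $n$ of them. A backward truck can cut the sequence into consecutive *pieces* and carry each piece to its leftmost package. It then holds $X(n)$ of them, where $X(n)$ is the number of elements after $n$ in the piece of $n$.

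Cutting at a randomly shifted geometric sequence of ratio $e^x$ gives $\mathbb E X(n)\le\alpha n$, with about $(\ln m)/x$ pieces. This explains the leading term of Theorem 1. For the second term we must let the allowance $\alpha$ vary with $n$.

**Lemma 3.** *There is a constant $\Gamma$ with the following property. Let $m\ge1$ be an integer. Let $\psi:[1,m]\to[\alpha/2,3\alpha/2]$ be continuous and piecewise $C^1$, with $z\psi(z)$ nondecreasing. Then there is a random partition of $\{1,\dots,m\}$ into consecutive pieces such that:*

1. *$X(n)\le\Gamma n$ always, and $\mathbb E X(n)\le n\psi(n)$.*
2. *The expected number of pieces is at most*
$$\Gamma+\int_1^m\Big(\frac1x-\frac{\psi(z)-\alpha}{\nu}+\Gamma(\psi(z)-\alpha)^2\Big)\frac{dz}{z}.$$

The proof occupies the rest of this section.

### 3.1 Choosing the Cuts

Extend $\psi$ to $(0,\infty)$, keeping its properties, so that it is constant on $(0,1]$ and equals $\alpha$ on $[2m,\infty)$. If $\psi(m)>\alpha$, keep $z\psi(z)$ constant until $\psi$ reaches $\alpha$. Otherwise interpolate linearly on $[m,2m]$.

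Let $W(z)=z(1+\psi(z))$, extended linearly to $z\le0$. It is increasing, and its inverse is 1-Lipschitz. We construct an increasing function $c$ such that
$$V(u):=W(c(u))=\int_u^{u+1}c(z)\,dz\qquad\text{for all real }u. \tag{3}$$

For $u\ge0$ take $c(u)=2me^{xu}$. For $u<0$ solve
$$V'(u)=c(u+1)-W^{-1}(V(u)),\qquad c(u)=W^{-1}(V(u)),$$
backwards from $0$, one unit interval at a time. On each interval this is an ordinary differential equation with a Lipschitz right-hand side. The two sides of (3) agree at $0$ and have the same derivative, so (3) holds.

The function $c$ is positive, since at its largest zero the right side of (3) would be positive. It is also strictly increasing. Indeed, if $u$ were the largest point with $V'(u)\le0$, then $c$ would increase strictly on $[u,\infty)$, giving $V'(u)=c(u+1)-c(u)>0$.

From (3) we obtain
$$c(u+1)\ge(1+\alpha/2)\,c(u),\qquad c(u+\tfrac12)\le2(1+2\alpha)\,c(u).$$
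Hence $y(u):=\ln\big(c(u+1)/c(u)\big)$ lies between two positive constants. In particular, $c$ maps the real line onto $(0,\infty)$.

Choose $U$ uniformly in $[0,1)$. The pieces are the nonempty intersections of $\{1,\dots,m\}$ with the intervals $(c(U+j-1),c(U+j)]$, for integers $j$.

If $n=c(u)$, the interval containing $n$ ends at $c(u')$, where $u'$ is uniform in $[u,u+1)$. Thus $X(n)\le c(u')-n=O(n)$, and (3) gives $\mathbb E X(n)\le W(n)-n=n\psi(n)$. This proves part 1.

### 3.2 Counting the Pieces

Let $c(u_0)=1$ and $c(u_1)=m$. The expected number of pieces is at most $1+u_1-u_0$. Telescoping gives
$$\int_{u_0}^{u_1}y\,du=\ln m+O(1).$$
Since $e^y-1=V'/c$, integration by parts gives
$$\int_{u_0}^{u_1}(e^y-1)\,du=\int_1^m\frac{dW(z)}{z}=\int_1^m(1+\psi)\frac{dz}{z}+O(1).$$

As $y$ is bounded, $e^y-1\le\beta y-\nu+O((y-x)^2)$. Integrating this inequality and using (1), we get
$$u_1-u_0\le\int_1^m\Big(\frac1x-\frac{\psi-\alpha}{\nu}\Big)\frac{dz}{z}+O\Big(1+\int_{u_0}^{u_1}(y-x)^2du\Big).$$
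Part 2 now follows from the next claim.

**Claim.** $\displaystyle\int_{u_0}^{u_1}(y-x)^2du=O\Big(1+\int_1^m(\psi-\alpha)^2\frac{dz}{z}\Big).$

*Proof.* Put $\eta(u)=\psi(c(u))-\alpha$ and $h(u)=e^{-xu}V(u)$. Values of $h$ at distance at most 2 are within a constant factor of each other. For an integer $j$, define
$$a_j=\min_{[j,j+1]}h,\qquad D_j=\frac{\max_{[j,j+1]}h}{a_j}-1,\qquad I_j=\int_j^{j+2}|\eta|\,du.$$
Note that $D_j=O(1)$.

The function $\varphi(z)=e^{xz}/(1+\alpha)$ is a probability density on $[0,1]$, bounded below by $p=1/(1+\alpha)$. Substitute $c=V/(1+\alpha+\eta)$ into (3). For $u\in[j,j+1)$ this yields
$$h(u)=\int_0^1\varphi(z)h(u+z)\,dz+O(a_jI_j).$$

Start a random walk at $u$, with steps of density $\varphi$, and stop at its first position $L\ge j+1$. Each step exceeds $1/2$ with probability at least $1/2$, so the expected number of steps is at most 4. Iterating the last equation gives
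$$h(u)=\mathbb E\,h(L)+O(a_jI_j),\qquad L\in[j+1,j+2]. \tag{4}$$

The walk visits $[j+\frac12,j+1)$ with probability at least $p/2$. From there, its next position has density at least $p$ throughout $[j+1,j+\frac32]$. So the distributions of $L$, for all starting points $u$, share a common part of mass $p^2/4$. With $\omega=1-p^2/4$, equation (4) therefore implies
$$a_jD_j\le\omega\,a_{j+1}D_{j+1}+O(a_jI_j),\qquad a_{j+1}\le a_j(1+O(I_j)).$$

Since $D_{j+1}=O(1)$, we get $D_j\le\omega D_{j+1}+O(I_j)$. By convexity, $D_j^2\le\omega D_{j+1}^2+O(I_j^2)$. Sum over $\lfloor u_0\rfloor\le j\le\lceil u_1\rceil+1$. The Cauchy–Schwarz inequality and the boundedness of $\eta$ give
$$\sum_jD_j^2=O\Big(1+\int_{u_0}^{u_1}\eta^2du\Big).$$

We have $c(u)=e^{xu}h(u)/(1+\alpha+\eta(u))$. Hence, for $u\in[j,j+1]$,
$$|y(u)-x|\le D_j+D_{j+1}+O(|\eta(u)|+|\eta(u+1)|).$$
It follows that $\int_{u_0}^{u_1}(y-x)^2du=O(1+\int_{u_0}^{u_1}\eta^2du)$.

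Finally, $(\ln V)'=(e^y-1)/(1+\alpha+\eta)$ is at least a positive constant. Thus $\int_{u_0}^{u_1}\eta^2du$ is at most a constant times
$$\int_{u_0}^{u_1}\eta^2\,d\ln V=\int_1^m(\psi-\alpha)^2\frac{dz}{z}+\int_{\psi(1)}^{\psi(m)}\frac{(t-\alpha)^2}{1+t}\,dt.$$
The last integral is $O(1)$. This proves the claim and Lemma 3. ∎

## 4 Applying the Schema

Fix a forward solution of capacity $k$, with $C$ blocks and $M$ early packages. Let $K=\lfloor\alpha k\rfloor$. We construct a random backward solution of capacity $K$ with at most $C((\ln\theta)/x+O(1))$ blocks in expectation. By (2), this proves the upper bound of Theorem 1.

At any moment, the blocks waiting in the forward truck are due in distinct phases. We regard $\theta/d$ as the fair share of a block that is due in $d$ phases. A block above its share will get a slightly smaller allowance, and a block below it a slightly larger one.

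Choose the following parameters, in this order:
$$\gamma=\min\Big\{1,\frac\alpha6,\frac\nu x,\frac1{8\nu\Gamma}\Big\},\qquad\lambda=\frac\gamma\nu,\qquad J_0=\sum_{j\ge0}\exp\Big(-\frac{2\alpha\gamma j}{15\Gamma^2}\Big),$$
$$Q=\Big\lceil\frac{4(1+J_0)}{\lambda}\Big\rceil,\qquad\varepsilon=\frac{(Q+4)\theta}{k},\qquad K'=K-Q\theta.$$
The first four are constants, and $\varepsilon=O(1/\ln k)$. For large $k$ we have $\varepsilon\le\gamma$ and $K'\ge0$.

Consider a block whose early packages have leads $\delta_1\ge\dots\ge\delta_m$, from left to right, with $m\ge1$. Let $\delta(z)$ be the piecewise linear function with $\delta(i)=\delta_i-\frac12$. Define
$$v(z)=\frac{z\delta(z)}{\theta},\qquad w(z)=\max\{-2,\min\{2,-\ln v(z)\}\},\qquad\psi(z)=\alpha-\varepsilon+\gamma w(z).$$

Then $|\psi-\alpha|\le3\gamma\le\alpha/2$. Since $\delta$ is nonincreasing, $zw'(z)\ge-1$, and so $(z\psi)'\ge\psi-\gamma>0$. Lemma 3 therefore applies. The backward solution is as follows.

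1. Cut the early packages of each block into pieces by Lemma 3, independently for different blocks.
2. Divide each nonempty $P_t$ into as few consecutive *segments* as possible, each with at most $Q\theta$ early packages. The gap at the left end of a segment is its *checkpoint*.
3. Drive from right to left, loading all early packages and no native ones.
4. At each checkpoint, unload what is on board of every piece whose leftmost package lies in the segment just passed.
5. While the load at the checkpoint exceeds $K'$, take a block represented on board that has the most early packages to the left of the checkpoint, and unload all its packages. Break ties by block number.

The truck enters each segment with load at most $K'$, and loads at most $Q\theta$ packages in it. It is empty after the last checkpoint. So the solution is feasible.

### 4.1 The Cost of Overflows

**Lemma 4.** *At each checkpoint, step 5 is executed at most $J_0$ times in expectation.*

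*Proof.* Suppose the segment lies in $P_t$. Let $n_b$ be the number of early packages of block $b$ to the left of the checkpoint. Call $b$ *active* if $b>t$ and $n_b\ge1$.

After step 4, only active blocks are represented on board. Block $b$ has at most $X_b:=X(n_b)$ packages there, with $X$ referring to its own partition. The $X_b$ are independent, lie in $[0,\Gamma n_b]$, and have means at most $\mu_b:=n_b\psi(n_b)$. By Lemma 1, the $n_b$ of the active blocks sum to at most $k$.

Call an active block *oversized* if $v(n_b)\ge e^2$, and let $Y$ be the sum of $n_b$ over these blocks. For such a block, $n_bw(n_b)=-2n_b$.

For any other active block, put $d=b-t$. Then $\delta(n_b)\ge d-\frac12$, so
$$d-\tfrac12<e^2\theta\qquad\text{and}\qquad n_b\le15\theta/d.$$
Also $w\le-\ln v\le1/v-1$ at $n_b$, which gives $n_bw(n_b)\le\theta/(d-\frac12)-n_b$. The values of $d$ are distinct, so the terms $1/(d-\frac12)$ sum to at most $\ln\theta+5$. Altogether,
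$$\sum_b\mu_b\le(\alpha-\varepsilon-\gamma)k+\gamma\theta(\ln\theta+5)-\gamma Y\le K'-\gamma(\theta+Y).$$
The last step uses $\theta(\ln\theta+3)\le k$ and the choice of $\varepsilon$.

Order the active blocks by decreasing $n_b$, with ties broken as in step 5. Let $j\ge1$ be smaller than their number, and let $n$ be the $j$th value of $n_b$. If step 5 is executed more than $j$ times, then the $X_b$ of the blocks after the first $j$ sum to more than $K'$.

Each of the first $j$ blocks has $\mu_b\ge\alpha n/2$. The mean of this sum is therefore at most $K'-S$, where
$$S=\gamma(\theta+Y)+j\alpha n/2,\qquad\text{and so}\qquad S^2\ge2\alpha\gamma jn(\theta+Y).$$
For the same blocks,
$$\sum n_b^2\le nY+\sum_{d\ge1}\min\{n,15\theta/d\}^2\le30n(\theta+Y).$$

Hoeffding's inequality [11] says that a sum of independent variables with ranges $[0,\ell_i]$ exceeds its mean by $S$ with probability at most $\exp(-2S^2/\sum\ell_i^2)$. Here this is at most $\exp(-2\alpha\gamma j/(15\Gamma^2))$. Summing over $j$, with the bound 1 for $j=0$, gives $J_0$. ∎

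### 4.2 The Cost of the Pieces

**Lemma 5.** *The expected total number of pieces is at most $C((\ln\theta)/x+O(1))-\lambda M/(4\theta)$.*

*Proof.* We first check that $w^2\le4(v-1+w)$. If $|\ln v|\le2$, then $v=e^{-w}$, and $(e^{-w}-1+w)/w^2$ decreases in $w$ and exceeds $1/4$ at $w=2$. Otherwise $w^2=4$ and $v-1+w\ge1$.

Since $8\Gamma\gamma^2\le\lambda$, it follows that
$$-\frac{\psi-\alpha}{\nu}+\Gamma(\psi-\alpha)^2\le-\lambda w+2\Gamma\gamma^2w^2+O(\varepsilon)\le\lambda(v-1)+O(\varepsilon).$$

We have $\varepsilon\ln m=O(1)$ because $m\le k$. Also,
$$\int_1^mv\,\frac{dz}{z}=\frac1\theta\int_1^m\delta(z)\,dz\le\frac1\theta\sum_i\Big(\delta_i-\frac12\Big).$$
By Lemma 3, the expected number of pieces of the block is at most
$$\Big(\frac1x-\lambda\Big)\ln m+\frac\lambda\theta\sum_i\delta_i-\frac{\lambda m}{2\theta}+O(1).$$

As $\lambda\le1/x$, the function $(1/x-\lambda)\ln z-\lambda z/4$ is bounded above for $z>0$. Taking $z=m/\theta$, we bound the last expression by
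$$\Big(\frac1x-\lambda\Big)\ln\theta+\frac\lambda\theta\sum_i\delta_i-\frac{\lambda m}{4\theta}+O(1).$$
This bound also holds for a block without early packages.

Now sum over all blocks. By Lemma 1 and (2), the leads contribute at most $\lambda Ck/\theta=\lambda C(\ln\theta+O(1))$. The lemma follows. ∎

There are at most $C+M/(Q\theta)$ segments. The native packages of a segment have one color and are consecutive in the output. Each piece, and each execution of step 5, adds at most one block. So the expected number of blocks is at most
$$(1+J_0)\Big(C+\frac{M}{Q\theta}\Big)+C\Big(\frac{\ln\theta}{x}+O(1)\Big)-\frac{\lambda M}{4\theta}.$$
By the choice of $Q$, the terms containing $M$ have a nonpositive sum. This proves the upper bound of Theorem 1.

## 5 A Matching Lower Bound

In the hard instance, every block holds about its fair share.

**Lemma 6.** *For every integer $K\ge0$ and every $y>0$,*
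$$\rho(k,K)\ge\frac{e^y\ln\theta-(k+K)/\theta}{ye^y-e^y+1}.$$

*Proof.* Let $\sigma=Z_1A_1Z_2A_2\cdots Z_NA_N$, where $A_t$ is an anchor of color $t$. For every color $b>\theta$ and every $i=1,\dots,\theta$, put a package $b_i$ of color $b$ into $Z_{b-\lceil\theta/i\rceil}$.

A forward truck carries each $b_i$ to the gap just before $A_b$. It holds at most $\lceil\theta/i\rceil+1$ packages with index $i$ at a time, and
$$\sum_{i=1}^\theta\big(\lceil\theta/i\rceil+1\big)\le\theta(\ln\theta+3)\le k.$$
Hence $F_k(\sigma)=N$.

Now take any backward solution. By Lemma 2, its markers appear in their input order. Let $b-d_{b,i}$ be the color of the first marker to the right of $b_i$ in the output. Then $d_{b,i}\ge\lceil\theta/i\rceil$, and $b_i$ has moved past $d_{b,i}-\lceil\theta/i\rceil$ markers. At most $K$ of these packages move past any one marker, so
$$\sum_{b,i}d_{b,i}\le(k+K)N. \tag{5}$$

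Suppose that $d_{b,1},\dots,d_{b,\theta}$ take $r_b$ distinct values. Packages with different values are separated by a marker of a color smaller than $b$. Thus color $b$ has at least $r_b$ blocks.

Replace each $d_{b,i}$ by the smallest of these $r_b$ values that is at least $\theta/i$. This does not increase the sum. The new sequence is nonincreasing, so it is constant on each of at most $r_b$ consecutive ranges $[i_j,i_{j+1})$ covering $[1,\theta+1)$.

Put $y_j=\ln(i_{j+1}/i_j)$, so that $\sum_jy_j\ge\ln\theta$. Bounding the exponential below by its tangent at $y$, we get
$$\frac1\theta\sum_id_{b,i}\ge\sum_j(e^{y_j}-1)\ge e^y\ln\theta-(ye^y-e^y+1)\,r_b.$$
Sum over the $N-\theta$ colors $b>\theta$, apply (5), and let $N\to\infty$. ∎

Take $K=\lfloor\alpha k\rfloor$ and $y=x$. By (1) and (2), the bound of Lemma 6 is at least
$$\frac{(\beta-1-\alpha)\ln\theta}{\nu}-O(1)=\frac{\ln\theta}{x}-O(1).$$
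This completes the proof of Theorem 1.

**Corollary 1.** *Fix $r\ge1$. If $\rho(k,K)\le r$, then $K\ge k^{1+1/r-o(1)}$.*

*Proof.* Lemma 6 with $y=(\ln\theta)/r$ gives $k+K\ge r\theta(\theta^{1/r}-1)$. ∎

## 6 Color-Savings with Profits

We turn to the maximization problem of [1]. Packages have sizes, the capacity bounds the total size on board, and adjacent input packages have different colors. Two successive packages $r_i,r_{i+1}$ of a color $r$ form a *pair*, which carries a nonnegative profit. The pair is *saved* if $r_{i+1}$ is immediately to the right of $r_i$ in the output. The goal is to maximize the profit of the saved pairs.

Let $\tau(k,s)$ be the worst-case ratio of the optimal forward profit to the optimal backward profit, when both trucks have capacity $k$ and all sizes lie in $[1,s]$.

**Theorem 2.** *For every fixed $s\ge1$,*
$$\lim_{k\to\infty}\tau(k,s)=\max\Big\{s,\frac{3s}{s+1}\Big\}.$$

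*Proof.* Both bounds use the following fact, valid for either truck. If exactly one package of a saved pair has been emitted, then it is the most recently emitted package.

*Upper bound.* Let $\mathcal S$ be the set of pairs saved by a forward solution. Of the pairs in $\mathcal S$ that span a given gap, all but at most one have their left package on board there. So at most $k+1$ of them span any gap.

Let $\zeta=k^{-1/3}$. Independently for each color $r$, choose a period $T$ as follows.

- If $s\le2$, take $T=3$ with probability $2/s-1$, and $T=2$ otherwise.
- If $s>2$, take $T=2$ with probability $2/s$, and $T=1$ otherwise.

Delete from $\mathcal S$ the pairs $r_i,r_{i+1}$ whose index $i$ lies in a uniformly random residue class modulo $T$. In addition, with probability $\zeta$, delete all pairs of color $r$. A pair survives with probability $(1-\zeta)q$, where
$$q=\mathbb E[1-1/T]=\min\Big\{\frac1s,\frac{s+1}{3s}\Big\}.$$

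The surviving pairs link packages into groups of at most three. The backward truck plans to carry the other packages of each group to the gap just right of its leftmost package, and to leave them there in input order.

In any gap, at most $k+1$ colors can contribute to the planned load, and they do so independently. Each contributes at most $2s$, with mean at most $(1-\zeta)s\,\mathbb E[(T-1)/2]=1-\zeta$.

Abandon a group if, when one of its packages is to be loaded, the planned load of the other colors exceeds $k-2s$. The remaining plan is feasible. A group has at most two loadings. By Chebyshev's inequality, given the choices for its own color, it is abandoned with probability $O(s^2/(\zeta^2k))=o(1)$. Hence every pair of $\mathcal S$ is saved with probability at least $q-o(1)$, and $\tau(k,s)\le1/q+o(1)$.

*Lower bound.* First list $k$ packages of size 1 in distinct colors, and then the same colors in the same order with size $s$. Give each pair profit 1. A forward truck saves all $k$ pairs. At the middle gap, a backward truck holds the right package of all but at most one of its saved pairs. It therefore earns at most $k/s+1$, so $\tau(k,s)\ge s-o(1)$.

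Next take $N=\lfloor k-s\rfloor$ colors. Each has packages $r_1,r_2,r_3$ of sizes $1,s,s$, and its two pairs have profits 2 and 1. List all the packages $r_1$ first. Then, for each color in turn, list $r_2$, a unit package of a new color, and $r_3$.

A forward truck carries $r_1$ and $r_2$ to $r_3$, and earns $3N$. Consider a backward truck just before it passes any package $r_1$, and set aside the color it emitted last. For every other color, saving the first pair requires $r_2$ to be on board, and saving both pairs requires $r_2$ and $r_3$. Such a color earns at most 1 plus its number of packages on board. The total is at most $N+k/s+2$, so $\tau(k,s)\ge3s/(s+1)-o(1)$. ∎

## 7 Metric Transition Costs

Finally, let packages have unit size and let their colors be points of a metric space. The cost of a line is the sum of the distances between consecutive packages.

**Theorem 3.** *For all integers $k\ge1$ and $K\ge0$, the supremum, over all metrics and inputs, of the ratio of the optimal backward cost with capacity $K$ to the optimal forward cost with capacity $k$ is $2k+1$. It is approached on the real line.*

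*Proof. Upper bound.* The backward truck does nothing. This is the familiar $O(k)$ bound for general metrics (see [8]), and we verify the constant.

Let a forward output have cost $L$. Let $o_i$ be the last package emitted by the time the $i$th input package $\sigma_i$ has been passed, or the first output package if there is none. Let $\ell_i$ be the cost of the output from $o_i$ to $\sigma_i$.

The $o_i$ advance monotonically along the output. By the triangle inequality, the input therefore costs at most $L+2\sum_i\ell_i$. The output transition into a package $P$ counts in $\ell_i$ only if $\sigma_i$ is on board just before $P$ is emitted. Hence $\sum_i\ell_i\le kL$.

*Lower bound.* Let $\Lambda$ be a large integer and $L=\Lambda^{k+1}$. Constants below depend on $k$ and $K$. Take
$$\sigma=A_0Z_0A_1\cdots Z_{L-1}A_L,$$
where $A_t$ is an anchor at the point $t$. For each $j=1,\dots,k$ such that $\Lambda^j$ divides $t$, put into $Z_t$ a *level-$j$* package at the point $t+\Lambda^j$. A forward truck carries each such package to the anchor of its color. It holds at most one package of each level, and pays $L$.

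Take an optimal backward solution. Let *stretch* $t$ be the part of its output from the marker of $A_t$ to that of $A_{t+1}$. Let $t+R_t$ be the largest point in it. The stretch costs at least $2R_t-1$, so the upper bound implies $\sum_tR_t\le(k+1)L$. Say that the stretch has *class* $j$ if $\Lambda^j\le R_t<\Lambda^{j+1}$.

By Lemma 2, stretch $t$ receives packages from $Z_{t'}$ only for $t'\ge t$, and at most $K+k$ of them in all. If it receives $a$ packages of level $j$, then $R_t\ge a\Lambda^j$. In particular, no level-$j$ package lies in a stretch of class below $j$.

There are $O(L/\Lambda^{j+1})$ stretches of class above $j$, and at most $K$ level-$j$ packages end up before the first marker. So all but an $O(1/\Lambda)$ fraction of the $L/\Lambda^j$ packages of level $j$ lie in stretches of class $j$.

For each $j=1,\dots,k$, the values $R_t$ in class $j$ therefore sum to at least $(1-O(1/\Lambda))L$. The same holds for the values $R_t-1$, since $R_t\ge\Lambda$ in these classes. The backward cost is thus at least
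$$L+2\sum_t(R_t-1)\ge\big(2k+1-O(1/\Lambda)\big)L.\qquad∎$$

## References

1. R. Bar-Yehuda and J. Laserson. 9-approximation algorithm for sorting buffers. Published as: Exploiting locality: approximating sorting buffers. *WAOA 2005*, LNCS 3879, 69–81.
2. H. Räcke, C. Sohler and M. Westermann. Online scheduling for sorting buffers. *ESA 2002*, 820–832.
3. H.-L. Chan, N. Megow, R. Sitters and R. van Stee. A note on sorting buffers offline. *Theoretical Computer Science* 423, 11–18, 2012.
4. N. Avigdor-Elgrabli and Y. Rabani. A constant factor approximation algorithm for reordering buffer management. *SODA 2013*. arXiv:1202.4504.
5. J. S. Kohrt and K. Pruhs. A constant approximation algorithm for sorting buffers. *LATIN 2004*, LNCS 2976, 193–202.
6. M. Englert and M. Westermann. Reordering buffer management for non-uniform cost models. *ICALP 2005*, 627–638.
7. A. Aboud. *Correlation clustering with penalties and approximating the reordering buffer management problem.* Master's thesis, Technion, 2008.
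8. M. Bienkowski, M. Böhm, Ł. Jeż, P. Laskoś-Grabowski, J. Marcinkowski, J. Sgall, A. Spyra and P. Veselý. Logarithmic price of buffer downscaling on line metrics. arXiv:1610.04915.
9. D. A. Hutchinson, P. Sanders and J. S. Vitter. Duality between prefetching and queued writing with parallel disks. *SIAM Journal on Computing* 34(6), 2005.
10. M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *SIGACT News* 37(4), 2006.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30, 1963.
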